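# Counterfactual Crossover Search for Offline Multi-agent Reinforcement Learning from Correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent reinforcement learning seeks the best decentralized policy that a dataset supports. This search is non-convex, and datasets that pool several teams correlate the agents' actions. We propose Counterfactual Crossover Search (CCS), which handles both difficulties without value factorization. We assume that private observations are independent, with known laws, given a state that all agents see. We also assume query access to a bounded critic and to the marginals of the behavior distribution, both otherwise arbitrary, and we count an explicit convex program as one step.

For every fixed weight of a KL penalty, CCS comes within $\varepsilon$ of the best penalized value among decentralized policies whose density ratio to the data is at most $C$. Its running time is polynomial in $C$, $1/\varepsilon$ and the numbers of agents, local observations and local actions. For the unpenalized benchmark, the time is a polynomial times $\exp(\tilde O(\log^2C/\varepsilon^2))$. Under the randomized Exponential Time Hypothesis, the power $2$ of $\log C$ cannot be lowered. In finite-horizon problems, CCS reduces offline learning to fitting a model of the logged transitions that supports these queries.

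## 1 Introduction

Offline reinforcement learning (offline RL) learns from logged experience alone. Its standard goal is to match every policy that the data cover [3, 4]. In cooperative multi-agent reinforcement learning (MARL), the learned policy must also be decentralized: each agent acts without seeing its teammates' private observations.

Shao et al. [1] asked whether team performance can be guaranteed as the number of agents $n$ grows. Their method, CFCQL, penalizes one agent at a time while taking the other agents' actions from the dataset. Its analysis leaves two gaps.

- **Optimization.** The guarantees concern the global maximizer of a non-convex objective, and no procedure is shown to find it. The discrete implementation uses a factorized critic, which the authors list as a limitation.
- **Correlation.** The analysis takes the behavior policy to be a product over agents. The mixed and replay datasets in the experiments pool different policies, and a mixture of products is generally not a product.

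In this paper we close both gaps for teams whose observations are independent given a public state. We use the counterfactual operation in two ways. First, we draw one joint outcome from the behavior distribution and predict each agent from a *random subset* of its teammates in that outcome. With probability $\Omega(1/C)$, this gives a product distribution within KL divergence $O(\log C)$ of any fixed decentralized policy of concentrability $C$.

Second, we evaluate counterfactual advantages on *crossovers* of two joint outcomes. Their second moments, summed over all agents, are at most $1/2$. As a result, a stochastic best-response iteration reaches the global optimum with a probability that does not depend on $n$.

Under the access model of Section 3.3, our contributions are as follows.

1. We give a fully polynomial approximation scheme for optimizing any bounded critic over product distributions, with a KL penalty of fixed weight to a product reference (Theorem 4.1).
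2. For an arbitrary correlated behavior distribution, we compete with every decentralized policy of concentrability $C$. At fixed accuracy, the time is polynomial in $n$ and quasi-polynomial in $C$ (Theorem 4.3 and Corollary 4.4).
3. We derive a finite-horizon offline guarantee in which the behavior, rewards and transitions come from a learned model (Theorem 4.5).
4. We show that the quasi-polynomial dependence on $C$ is essentially optimal under the randomized Exponential Time Hypothesis (ETH) (Theorem 5.1).

## 2 Related Works

**Offline RL.** CQL [2] learns conservative values by penalizing departures from the data. Pessimistic value iteration competes with any covered policy [3, 4], provided that the maximization in each backup can be carried out. For decentralized teams, that maximization is the problem we solve.

**Offline MARL.** Value factorization [5] makes the maximization easy by restricting the critic. AlberDICE [6] and InSPO [7] avoid factorization and converge to Nash or quantal response equilibria, which can be far from optimal. Cui and Du [8] obtain statistical guarantees, but their many-player algorithm enumerates a policy class. Zhan et al. [9] compute coarse correlated equilibria efficiently under product data and low interaction rank. Chen and Zhang [10] study offline equilibrium learning in $\alpha$-potential games. We know of no earlier guarantee against the best covered decentralized policy that allows arbitrary critics and correlated data in time polynomial in $n$.

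**Optimization over product distributions.** A one-step team with independent observations is a *free game*. Approximation schemes for free games [11, 12, 13] take time at least exponential in the number of players, as do algorithms for smooth Nash equilibria [14]. Algorithms for mean-field variational problems [15] treat explicit low-order interactions. Bakshi et al. [16] solve a related quantum problem, finding the closest product state, in time $n^{\mathrm{poly}(1/\varepsilon)}$.

**Techniques.** Several ingredients come from earlier work.

- Counterfactual advantages are due to [17], and guessing a sample of an optimal solution goes back to [18].
- Recombining coordinates to reduce variance appears in product-form estimators [19].
- The transform $\log(1+\theta A)$ is that of the Prod algorithm [20], and Lemma A.2 is the three-point inequality of [21].
- Conditioning on random coordinates is familiar from pinning arguments [15, 22]. The random-order chain rule underlies order-agnostic density models [23].
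- Our lower bound adapts the many-prover birthday construction of [12, 24].

## 3 Preliminary

### 3.1 MARL Symbols

There are $n$ agents, a horizon $H$, and a finite state space $S$ divided into $H$ layers. All agents see the state $s$. Agent $i$ also receives a private observation $o^i\sim\omega^i_s$, independently of the others, and chooses $a^i\sim\pi^i(\cdot\mid s,o^i)$. The laws $\omega^i_s$ are known.

The pair $x^i=(o^i,a^i)$ lies in a finite set $X^i$ with $|X^i|\ge2$. We call $x=(x^1,\dots,x^n)\in X=\prod_iX^i$ a *joint outcome*. The reward $r\in[0,1/H]$ and the next state have an arbitrary law given $(s,x)$. The expected return is $J(\pi)$. The local size of the problem is $L=\sum_i|X^i|$.

Until Section 4.4 we fix a state and drop it from the notation. A decentralized policy is then a tuple $p=(p^1,\dots,p^n)$ with $p^i(o,a)=\omega^i(o)\pi^i(a\mid o)$. These tuples form a convex polytope $\Pi$. We also write $p$ for the product distribution, but convex combinations of tuples are always taken agent by agent. For tuples $p,q$ and functions $h^i:X^i\to\mathbb R$, put

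$$K(p\|q)=\sum_i\mathrm{KL}(p^i\|q^i),\qquad \langle p,h\rangle=\sum_i\mathbb E_{p^i}h^i .$$

Logarithms are natural unless a base is shown.

### 3.2 Value Functions and Coverage

A critic is any function $Q:X\to[0,1]$, and $Q(p)=\mathbb E_{x\sim p}Q(x)$. The behavior distribution $\beta$ is any distribution on $X$.

A policy $p$ is **$C$-covered** if $p(x)\le C\beta(x)$ for all $x$. To accommodate learned models, we call $p$ **$(C,\zeta)$-covered** if

$$\mathrm{KL}(p\|\beta)\le\log C\quad\text{and}\quad\sum_x\big(p(x)-C\beta(x)\big)_+\le\zeta .$$

Every $C$-covered policy is $(C,0)$-covered.

A learned critic is reliable only where there are data. We therefore score a policy by its **clipped value**

$$\Psi_{\bar C}(q)=\sum_x\min\{q(x),\bar C\beta(x)\}\,Q(x)\ \le\ Q(q).$$

Replacing $Q$ by $Q'$ changes this score by at most $\bar C\,\mathbb E_\beta|Q-Q'|$, whatever $q$ is.

### 3.3 Access Model

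The algorithm may evaluate $Q(x)$. It may also evaluate the marginal probability $\beta(y^I)$ of any partial outcome, $I\subseteq[n]$, and hence sample from $\beta$. This is equivalent to predicting one agent's logged outcome from any subset of its teammates. For a mixture of decentralized policies, $\beta(y^I)=\sum_jw_j\prod_{i\in I}\beta^i_j(y^i)$.

A *step* is an evaluation, an elementary real operation, a random draw, or the exact solution of a convex program in $O(L)$ variables. The programs used by CCS involve only explicit linear and relative-entropy terms. We do not track bit complexity.

## 4 Proposed Method

Section 4.1 illustrates the two difficulties. Section 4.2 treats product references, Section 4.3 arbitrary data, and Section 4.4 multi-step learning. All proofs are in Appendix A.

### 4.1 Local Optima and Correlated Data

Take three agents with actions $\pm1$, uniform behavior, and $Q(a)=(1+a^1a^2a^3)/2$. No agent, and no pair of agents, gains by leaving $\beta$. Exact regularized best responses therefore stay at value $1/2$, although an $8$-covered policy has value $1$.

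Next, let $\beta$ put mass $1/2$ on each of $(0,\dots,0)$ and $(1,\dots,1)$. Both conventions are $2$-covered. A penalty measured against the agents' marginals is minimized by independent coin flips, which land in the data with probability $2^{1-n}$. Each convention is at KL divergence $n\log2$ from that reference.

### 4.2 Crossover Ascent

Let $b$ be a product distribution with full support. Let $\mathcal P$ be a nonempty compact convex set of tuples, and let $\psi$ be continuous and convex on $\mathcal P$. We want to maximize

$$\Phi(p)=Q(p)-R(p),\qquad R(p)=\alpha K(p\|b)+\psi(p),\qquad p\in\mathcal P. \tag{1}$$

The only non-concave term is $Q(p)$. Linearizing it gives a convex program with a unique solution,

$$\mathrm{BR}(h)=\arg\max_{p\in\mathcal P}\ \{\langle p,h\rangle-R(p)\}.$$

For $\mathcal P=\Pi$ and $\psi=0$, this is a softmax for each agent and observation.

A **crossover advantage drawn from $p$** is built as follows. Draw $y,y'\sim p$ independently. Form $M=4n$ crossovers $w_1,\dots,w_M$, choosing each $w^i_j$ from $y^i$ and $y'^i$ by an independent fair coin. For every agent $i$ and every $z\in X^i$, set

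$$A^i(z)=\frac1M\sum_{j=1}^M\big[Q(z,w_j^{-i})-Q(w_j)\big]. \tag{2}$$

> **Algorithm 1: Crossover ascent**
>
> 1. Set $p_0=\mathrm{BR}(0)$ and $\kappa=1+\lceil\log_2(9/(\alpha\varepsilon^2))\rceil$.
> 2. For $k=1,\dots,\kappa$:
>    - Set $T_k=2^{k-1}\lceil4/\alpha\rceil$ and $\theta_k=2/(\alpha T_k)$.
>    - Draw independent crossover advantages $A_1,\dots,A_{T_k}$ from $p_{k-1}$.
>    - Set $h^i(z)=\frac\alpha2\sum_t\log(1+\theta_kA^i_t(z))$ and $p_k=\mathrm{BR}(h)$.
> 3. Return $p_\kappa$.

**Theorem 4.1 (global optimality).** *Let $\alpha,\varepsilon\in(0,1]$ and $Q:X\to[0,1]$. Algorithm 1 uses $O(nL/(\alpha\varepsilon)^2)$ evaluations of $Q$ and $\kappa+1$ convex programs, and*

$$\Pr\Big[\Phi(p_\kappa)\ge\max_{\mathcal P}\Phi-\varepsilon\Big]\ \ge\ \tfrac14\,e^{-20\kappa/\alpha^2}.$$

Thus $(2/(\alpha\varepsilon))^{O(1/\alpha^2)}$ restarts suffice, and the candidates can be compared by Monte Carlo. For fixed $\alpha$, this is a fully polynomial approximation scheme.

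The proof considers a guided run in which every pair $y,y'$ is drawn from a maximizer $p_*$. In that run, $T$ pairs locate $p_*$ to within expected KL divergence $O(1/(\alpha^2T))$. Drawing the next $2T$ pairs from this estimate instead of $p_*$ costs only $O(1/\alpha^2)$ in KL divergence. The real run therefore imitates the guided run with the stated probability.

The theorem also covers the one-step CFCQL objective, whose penalty is $\psi(p)=\sum_ic_i\chi^2(p^i\|\beta^i)$ for a product $\beta\in\Pi$. Since $\mathrm{KL}\le\chi^2$ and $\psi\le1$ at a maximizer, adding a KL term of weight $\varepsilon\min\{1,\min_ic_i\}$ changes the optimum by at most $\varepsilon$. The time is polynomial in $n$ when $\varepsilon$ and $\min_ic_i>0$ are fixed.

### 4.3 Counterfactual Crossover Search

For correlated $\beta$ we must first find a product reference. Section 4.1 shows that the marginals will not do.

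Conditioning each agent on *all* its teammates is also insufficient. Let $\beta$ put mass $1/C$ on the zero vector and spread the rest evenly over the $n$ unit vectors. The conditionals at the zero vector are at divergence $n\log(1+(C-1)/n)$ from the all-zero policy. For large $n$ this is about $C$, whereas we need $\log C$.

Conditioning on a random fraction of the teammates works. Draw $\tau$ uniformly from $[0,1/2]$ and $U_1,\dots,U_n$ uniformly from $[0,1]$, all independently. Put

$$I_0=\{j:U_j<\tau\},\qquad I_1=\{j:U_j>1-\tau\}.$$

Let $I(i)=I_0$ if $U_i\ge1/2$ and $I(i)=I_1$ otherwise, so that $i\notin I(i)$. Given an *anchor* $y\in X$, define the **counterfactual reference**

$$b^i(z)=\beta\big(x^i=z\ \big|\ x^{I(i)}=y^{I(i)}\big). \tag{3}$$

**Theorem 4.2 (one anchor suffices).** *Let $p$ be a $(C,\zeta)$-covered product distribution with $\zeta\le1/8$. If $y\sim\beta$, then with probability at least $1/(8C)$,*

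$$K(p\|b)\le4\,\mathrm{KL}(p\|\beta)\qquad\text{and}\qquad\sum_i\sum_z\big(p^i(z)-16C\,b^i(z)\big)_+\le8n\zeta .$$

The reference can still put mass where $\beta$ has very little. CCS sets the critic to zero there.

> **Algorithm 2: CCS**
>
> Set $\eta=\varepsilon/8$ and $\bar C=2\eta^{-1}C^{17}(32C)^{\log(1/\eta)}$. Let $\kappa$ be the number of stages of Algorithm 1 for weight $\alpha/4$ and accuracy $\eta$. Repeat $\lceil32C\,e^{320\kappa/\alpha^2}\log(2/\delta)\rceil$ times:
>
> 1. Draw $y\sim\beta$ and form $b$ by (3).
> 2. Let $\Pi_b$ be the set of $q\in\Pi$ with $K(q\|b)\le4\log C$ and $\sum_{i,z}(q^i(z)-16Cb^i(z))_+\le\eta$. Skip the trial if $\Pi_b$ is empty.
> 3. Let $G=\{x:2C\beta(x)\ge\eta\,b(x)\}$. On the support of $b$, run Algorithm 1 with critic $Q\mathbf 1_G$, set $\Pi_b$, $\psi=0$, weight $\alpha/4$ and accuracy $\eta$.
> 4. Estimate the clipped value $\Psi_{\bar C}$ of the result to within $\eta$ by Monte Carlo.
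>
> Return the candidate $q$ with the largest estimate, and let $v$ be that estimate minus $\eta$. If there is no candidate, return any $q\in\Pi$ and $v=0$.

**Theorem 4.3 (main result).** *Let $Q:X\to[0,1]$ and $\beta$ be arbitrary, $C\ge2$, and $\alpha,\varepsilon,\delta\in(0,1]$. In the access model of Section 3.3, CCS takes*

$$\mathrm{poly}\big(L,C,\log(2/\delta)\big)\cdot\big(2/(\alpha\varepsilon)\big)^{O(1/\alpha^2)}$$

*steps. With probability at least $1-\delta$, its output satisfies $Q(q)\ge\Psi_{\bar C}(q)\ge v$ and*

$$v\ \ge\ Q(p)-\alpha\,\mathrm{KL}(p\|\beta)-\varepsilon$$

*for every $(C,\varepsilon/(64n))$-covered $p\in\Pi$. Here $\bar C=C^{O(\log(2/\varepsilon))}$ does not depend on $n$.*

Taking $\alpha=\varepsilon/(2\log C)$ and accuracy $\varepsilon/2$ removes the penalty.

**Corollary 4.4.** *In the same model, with probability at least $1-\delta$, CCS finds a decentralized policy whose clipped value is at least $Q(p)-\varepsilon$ for every $C$-covered $p\in\Pi$. The number of steps is*

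$$\mathrm{poly}\big(L,\log(2/\delta)\big)\cdot\exp\Big(O\Big(\frac{\log^2C}{\varepsilon^2}\,\log\frac{4\log C}{\varepsilon}\Big)\Big).$$

### 4.4 Offline Algorithm

Let $P_s$ be the law of a logged transition $(x,r,s')$ at state $s$, and let $\beta_s$ be its $x$-marginal. Neither is known.

**Model assumption.** For each $s$ we have a fitted law $\hat P_s$, with rewards in $[0,1/H]$ and successors in the next layer, and a number $\xi(s)\in(0,1]$ such that

$$\mathrm{TV}(\hat P_s,P_s)\le\xi(s),\qquad\hat\beta_s(x)\ge\frac{\xi(s)}{2|X|}\ \text{ for all }x. \tag{4}$$

Marginals of $\hat\beta_s$ and conditional expectations under $\hat P_s$ given $x$ can be evaluated.

For example, suppose that a finite class $\mathcal M$ of laws supporting these evaluations contains every $P_s$, and that $N_s$ independent logged episodes visit $s$. With probability $1-\delta$, smoothed maximum likelihood gives (4) with

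$$\xi(s)=\min\Big\{1,\sqrt{8\log(|\mathcal M||S|/\delta)/N_s}\Big\}. \tag{5}$$

We process the layers backward, starting from $\hat V=0$ after layer $H$. At a state $s$ in layer $h$:

1. Form the critic $\hat Q_s(x)=\mathbb E_{\hat P_s}[r+\hat V(s')\mid x]$.
2. Run CCS on $(\hat Q_s,\hat\beta_s)$ with parameters $(2C,\alpha,\varepsilon/H,\delta/|S|)$. Call its output $(q_s,v_s)$ and its clipping level $\bar C$.
3. Let $\hat\pi$ play $q_s$. Let $\hat V(s)$ be $v_s-2\bar C\xi(s)$, clipped to $[0,(H-h+1)/H]$.

**Theorem 4.5 (offline guarantee).** *Under the model assumption, this procedure takes $\mathrm{poly}(|S|,L,C,\log(2/\delta))\,(2H/(\alpha\varepsilon))^{O(1/\alpha^2)}$ steps. With probability at least $1-\delta$, the following holds for every decentralized $\pi$ whose outcome law $p_s$ satisfies $p_s\le C\beta_s$ at each state it visits:*

$$J(\hat\pi)\ \ge\ J(\pi)-\alpha\,\mathbb E_\pi\sum_{h=1}^H\mathrm{KL}(p_{s_h}\|\beta_{s_h})-\mathbb E_\pi\sum_{h=1}^H\mathrm{err}(s_h)-\varepsilon .$$

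*Here $\mathrm{err}(s)=\min\{1,\Lambda\,\xi(s)\log(2|X|/\xi(s))\}$ and $\Lambda=C^{O(\log(2H/\varepsilon))}$.*

As in Theorem 4.3 of [1], the loss consists of a conservatism term and a sampling error. Here the bound holds for a policy that is actually computed, and the data may be correlated. Only the states visited by the comparator matter. Under (5), $\mathrm{err}(s)\le\varepsilon/H$ once

$$N_s\ \ge\ C^{O(\log(2H/\varepsilon))}\,\log^2|X|\,\log(|\mathcal M||S|/\delta),$$

and $\log|X|=\sum_i\log|X^i|$ grows only linearly with $n$.

## 5 Lower Bound

Suppose that a central controller sees all observations. It can draw $O(C\log(1/\varepsilon))$ behavior actions for the current joint observation and play the best one. By rejection sampling, this competes with every $C$-covered policy. Decentralized teams cannot achieve such a polynomial dependence on $C$.

The randomized ETH states that no bounded-error algorithm solves 3SAT instances of size $N$ in time $2^{o(N)}$. By the sparsification lemma, size may count clauses [26].

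**Theorem 5.1.** *Assume the randomized ETH and fix $c\in(0,1)$. Consider one-step teams with independent uniform observations, uniform behavior, and a Boolean critic given by a circuit.*

1. *No randomized algorithm finds a decentralized policy within $1/4$ of the best $C$-covered value in time $\mathrm{poly}(\text{input size})\cdot\exp((\log C)^{2-c})$.*
2. *No randomized algorithm finds a decentralized policy whose value meets the benchmark of Theorem 4.3 with $\varepsilon=1/4$ in time $\mathrm{poly}(\text{input size},C)\cdot\exp(\alpha^{-(2-c)})$.*

*Both statements hold even if the returned policy is not required to be covered.*

At constant accuracy, the powers of $\log C$ in Corollary 4.4 and of $1/\alpha$ in Theorem 4.3 are therefore optimal.

## 6 Discussion and Conclusion

### 6.1 Broader Impacts

The results give conditions under which logs pooled from different teams can be used without knowing which team produced each episode. The value certificate is only as reliable as the model bound (4), which should be checked before deployment.

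### 6.2 Limitations

The constants are large, and we report no experiments. Fitting a model with tractable marginals is assumed, and can itself be computationally hard. We do not claim that the clipping level $C^{O(\log(2/\varepsilon))}$ is optimal.

The parameter $C$ measures joint coverage, so per-agent coverage alone can leave it exponential in $n$. Some restriction on the observations is also necessary. With arbitrarily correlated observations, two agents and constant $C$ already encode two-prover games, which are NP-hard to approximate by the PCP theorem [25].

### 6.3 Conclusion

For teams with conditionally independent observations and the access of Section 3.3, competing with the best covered decentralized policy requires neither a factorized critic nor a factorized dataset. At fixed accuracy, the cost is polynomial in the number of agents and quasi-polynomial in the concentrability. Under the randomized ETH, the latter dependence is essentially optimal.

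## A Detailed Proof

We use the Donsker–Varadhan inequality $\mathbb E_qf\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^f$.

We also use the Hoeffding decomposition $Q=\sum_{U\subseteq[n]}Q_U$ under a product distribution $p$. The component $Q_U$ depends only on the coordinates in $U$ and has mean zero in each of them. In $L^2(p)$,

$$\sum_{U\ne\emptyset}\|Q_U\|^2=\mathrm{Var}_p(Q)\le\tfrac14 .$$

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *A crossover advantage drawn from $p$ satisfies $|A^i(z)|\le1$, $\mathbb EA^i(z)=Q(z,p^{-i})-Q(p)$, and*

$$\sum_i\mathbb E_{z\sim p^i}\,\mathbb E\big[A^i(z)^2\big]\le\tfrac12 .$$

*Proof.* The first two claims hold because $Q\in[0,1]$ and each $w_j$ has law $p$.

Fix $i$, draw $z\sim p^i$ independently, and put $\Delta_j=Q(z,w_j^{-i})-Q(w_j)$. Then

$$\mathbb E\,A^i(z)^2=\tfrac1M\,\mathbb E\Delta_1^2+\big(1-\tfrac1M\big)\,\mathbb E\Delta_1\Delta_2 .$$

Given $w_1^{-i}$, the two terms of $\Delta_1$ are independent and identically distributed in $[0,1]$. Hence $\mathbb E\Delta_1^2\le1/2$.

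Next write $\Delta_j=\sum_{U\ni i}[Q_U(z,w_j^{-i})-Q_U(w_j)]$ and expand $\Delta_1\Delta_2$. Condition on the coins. Each factor then reads, at each of its coordinates, one of the independent variables $z,y^l,y'^l$. A product of two factors has mean zero unless they read exactly the same variables, in which case its mean is $\|Q_U\|^2$.

For the pair $Q_U(z,w_1^{-i}),Q_U(z,w_2^{-i})$, this happens with probability $2^{-(|U|-1)}$. For the pair $Q_U(w_1),Q_U(w_2)$, it happens with probability $2^{-|U|}$. It never happens for other pairs. Thus

$$\mathbb E\Delta_1\Delta_2=3\sum_{U\ni i}2^{-|U|}\|Q_U\|^2 .$$

Sum over $i$ and use $|U|2^{-|U|}\le1/2$. The total is at most $n/(2M)+3/8=1/2$. ∎

**Lemma A.2.** *If $q=\mathrm{BR}(h)$, then for every $p\in\mathcal P$,*

$$\alpha K(p\|q)\le\langle q-p,h\rangle-R(q)+R(p).$$

*Proof.* Let $F=\langle\cdot,h\rangle-R$ and $q_t=(1-t)q+tp$ for $0<t<1$. We have the identity

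$$(1-t)K(q\|b)+tK(p\|b)-K(q_t\|b)=(1-t)K(q\|q_t)+tK(p\|q_t).$$

Together with convexity of $\psi$, it gives

$$F(q)\ge F(q_t)\ge(1-t)F(q)+tF(p)+\alpha tK(p\|q_t).$$

Rearrange, divide by $t$, and let $t\downarrow0$ using lower semicontinuity of KL. ∎

**Step 1: a maximizer is a best response.** Let $p_*$ maximize $\Phi$, and put $g^i(z)=Q(z,p_*^{-i})-Q(p_*)$. For $p\in\mathcal P$ and $p_t=(1-t)p_*+tp$, multilinearity and convexity give

$$0\ge\Phi(p_t)-\Phi(p_*)\ge t\big[\langle p-p_*,g\rangle-R(p)+R(p_*)\big]-O(t^2).$$

Hence $p_*=\mathrm{BR}(g)$. Also, Lemma A.2 with $h=0$ gives

$$\alpha K(p_*\|p_0)\le R(p_*)-R(p_0)\le Q(p_*)-Q(p_0)\le1. \tag{A.1}$$

**Step 2: one guided stage.** Suppose that $T\ge4/\alpha$ crossover advantages are drawn from $p_*$. Let $\theta=2/(\alpha T)\le1/2$, form $h$ as in Algorithm 1, and put

$$q=\mathrm{BR}(h),\qquad d=h-g,\qquad W=\langle q-p_*,d\rangle .$$

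Apply Lemma A.2 to $q$ and to $p_*$, and add the results:

$$\alpha\big[K(p_*\|q)+K(q\|p_*)\big]\le W. \tag{A.2}$$

By independence and Lemma A.1, for every $i$ and $z$,

$$\mathbb E\,e^{2d^i(z)/\alpha}=(1+\theta g^i(z))^T\,e^{-\theta Tg^i(z)}\le1 .$$

By Jensen's inequality, $\Gamma=\sum_i\log\mathbb E_{z\sim p_*^i}e^{2d^i(z)/\alpha}$ therefore has $\mathbb E\Gamma\le0$.

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we also have $\mathbb Ed^i(z)\ge-\theta\,\mathbb EA^i(z)^2$. Lemma A.1 then gives $-\mathbb E\langle p_*,d\rangle\le\theta/2=1/(\alpha T)$.

Apply Donsker–Varadhan to each agent and then use (A.2):

$$W\le\tfrac\alpha2K(q\|p_*)+\tfrac\alpha2\Gamma-\langle p_*,d\rangle\le\tfrac12W+\tfrac\alpha2\Gamma-\langle p_*,d\rangle .$$

Taking expectations yields

$$\mathbb EW\le\frac2{\alpha T},\qquad\mathbb EK(p_*\|q)\le\frac2{\alpha^2T}. \tag{A.3}$$

**Step 3: small $W$ implies near-optimality.** Suppose $W\le\alpha\varepsilon^2/9$. Then $K(q\|p_*)\le\varepsilon^2/9$ by (A.2), and Pinsker's inequality gives $Q(p_*)-Q(q)\le\varepsilon/3$.

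Because $q=\mathrm{BR}(h)$ and $\langle p_*,g\rangle=0$,

$$R(q)-R(p_*)\le\langle q-p_*,h\rangle=W+\langle q,g\rangle .$$

The functions $g^i$ are the first-order Hoeffding components under $p_*$, so $\sum_i\|g^i\|^2\le1/4$. Put $t=2\varepsilon/3$. Donsker–Varadhan and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$\langle q,g\rangle\le K(q\|p_*)/t+t/4\le\varepsilon/3 .$$

Adding these bounds gives $\Phi(p_*)-\Phi(q)\le\varepsilon$.

**Step 4: removing the guidance.** Let $\mathbb P$ be the law of all pairs and coins in Algorithm 1. Let $\mathbb P_*$ be their law when every pair is drawn from $p_*$ instead. Let $E$ be the event $\Phi(p_\kappa)\ge\Phi(p_*)-\varepsilon$.

We have $T_\kappa\ge36/(\alpha\varepsilon)^2$ and $W\ge0$. Markov's inequality, (A.3) and Step 3 give $\mathbb P_*(E)\ge1/2$.

Recall that $T_1\le5/\alpha$ and $T_k=2T_{k-1}$. The chain rule, (A.1) and (A.3) give

$$\mathrm{KL}(\mathbb P_*\|\mathbb P)=\sum_{k=1}^\kappa2T_k\,\mathbb E_*K(p_*\|p_{k-1})\le\frac{10}{\alpha^2}+\frac{8(\kappa-1)}{\alpha^2}\le\frac{10\kappa}{\alpha^2}.$$

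By data processing, $\mathrm{KL}(\mathbb P_*\|\mathbb P)\ge\mathbb P_*(E)\log(1/\mathbb P(E))-\log2$. Hence $\mathbb P(E)\ge\frac14e^{-20\kappa/\alpha^2}$.

Finally, $\sum_kT_k\le180/(\alpha\varepsilon)^2$, and each advantage uses at most $4n(L+1)$ evaluations. ∎

### A.2 Proof of Theorem 4.2

First let $y\sim p$. The conditionals in (3) are defined almost surely because $\mathrm{KL}(p\|\beta)<\infty$.

**The KL bound.** Let $I$ contain each agent other than $i$ independently with probability $t$, and define

$$d_i(t)=\mathbb E\,\mathrm{KL}\big(p^i\,\big\|\,\beta(x^i=\cdot\mid y^I)\big)\ge0 .$$

Apply the chain rule to $\mathrm{KL}(p\|\beta)$ in the order of increasing $U_i$, and average over that order. Since $p$ is a product,

$$\mathrm{KL}(p\|\beta)=\sum_i\int_0^1d_i(t)\,dt .$$

Given $\tau$ and $U_i$, the set $I(i)$ contains each other agent independently with probability $\tau$. Therefore

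$$\mathbb EK(p\|b)=\sum_i2\int_0^{1/2}d_i(t)\,dt\le2\,\mathrm{KL}(p\|\beta).$$

By Markov's inequality, the first conclusion fails with probability at most $1/2$.

**The ratio bound.** For a fixed set $I$, we have $\mathbb E_{y\sim p}[\beta(y^I)/p(y^I)]\le1$. So, except with probability $1/8$,

$$\beta(y^I)\le16\,p(y^I)\quad\text{for both }I=I_0\text{ and }I=I_1. \tag{A.4}$$

Let $\rho=(p-C\beta)_+$, a measure of mass at most $\zeta$. Marginalizing $p\le C\beta+\rho$ with $I=I(i)$ gives

$$p(y^I)\,p^i(z)\le C\beta(y^I)\,b^i(z)+\rho(y^I,z).$$

Under (A.4), it follows that

$$\sum_i\sum_z\big(p^i(z)-16Cb^i(z)\big)_+\le\sum_i\frac{\rho(y^{I(i)})}{p(y^{I(i)})}.$$

The right side has mean at most $n\zeta$. It exceeds $8n\zeta$ with probability at most $1/8$.

**Changing the anchor law.** Let $f(y)\in[0,1]$ be the probability that both conclusions hold given the anchor $y$. We have shown $\mathbb E_pf\ge1/4$. Since $\mathbb E_pf\le C\,\mathbb E_\beta f+\zeta$, we get $\mathbb E_\beta f\ge1/(8C)$. ∎

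### A.3 Proof of Theorem 4.3

**Lemma A.3.** *Let $C_1=C^{16}(32C)^{\log(1/\eta)}$. Every $q\in\Pi_b$ satisfies $\Pr_{x\sim q}[q(x)>C_1b(x)]\le3\eta$.*

*Proof.* Put $t=1/\log(32C)\le1$ and $\phi(u)=e^{-u}-1+u$. We claim that for all real $u$,

$$e^{\min\{tu,1\}}\le1+tu+3t\,\phi(u). \tag{A.5}$$

We use $\phi(u)\ge u^2/2$ for $u\le0$, and $\phi(u)\ge\min\{u,u^2\}/3$ for $u\ge0$.

- If $u\le0$, then $e^{tu}-1-tu\le t^2u^2/2\le t\phi(u)$.
- If $0\le u\le1/t$, then $e^{tu}-1-tu\le t^2u^2\le t\min\{u,u^2\}\le3t\phi(u)$.
- If $u>1/t$, the right side of (A.5) exceeds $3$.

Let $u_i=\log(q^i(x^i)/b^i(x^i))$ for $x\sim q$, and let $\bar u_i=\min\{u_i,1/t\}$. Since $\mathbb Ee^{-u_i}\le1$, inequality (A.5) gives $\mathbb Ee^{t\bar u_i}\le1+4t\,\mathrm{KL}(q^i\|b^i)$. By independence,

$$\mathbb E\,e^{t\sum_i\bar u_i}\le e^{16t\log C}.$$

Markov's inequality gives $\Pr[\sum_i\bar u_i>\log C_1]\le\eta$.

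Where $q^i>32Cb^i$, we have $q^i\le2(q^i-16Cb^i)$. So the probability that $u_i\ne\bar u_i$ for some $i$ is at most $2\eta$. ∎

**A successful trial.** Let $\zeta=\varepsilon/(64n)$, so that $8n\zeta=\eta$. If no policy is $(C,\zeta)$-covered, the lower bound on $v$ is vacuous. Otherwise, let $p$ maximize $Q(p)-\alpha\mathrm{KL}(p\|\beta)$ over such policies, and call the maximum $\mathrm{OPT}$. It is attained by compactness and lower semicontinuity of KL.

By Theorem 4.2, with probability at least $1/(8C)$ a trial has $p\in\Pi_b$ and $K(p\|b)\le4\mathrm{KL}(p\|\beta)$.

If $x\notin G$, then $p(x)>2C\beta(x)$ or $p(x)<\eta b(x)$. These events have $p$-probability at most $2\zeta$ and $\eta$ respectively. So $p(G)\ge1-2\eta$.

By Theorem 4.1, with conditional probability at least $\frac14e^{-320\kappa/\alpha^2}$ the candidate $q$ satisfies

$$\mathbb E_q[Q\mathbf 1_G]\ge\mathbb E_p[Q\mathbf 1_G]-\tfrac\alpha4K(p\|b)-\eta\ge\mathrm{OPT}-3\eta .$$

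On $G\cap\{q\le C_1b\}$ we have $q\le(2CC_1/\eta)\beta=\bar C\beta$. Lemma A.3 therefore gives $\Psi_{\bar C}(q)\ge\mathrm{OPT}-6\eta$.

**Selection.** With the stated number of trials, some trial succeeds with probability at least $1-\delta/2$.

The clipped value is the mean under $q$ of $Q(x)\min\{1,\bar C\beta(x)/q(x)\}\in[0,1]$. By Hoeffding's inequality, $O(\eta^{-2}\log(\#\text{trials}/\delta))$ draws per candidate make all estimates $\eta$-accurate with probability at least $1-\delta/2$.

On these two events, the output satisfies $\Psi_{\bar C}(q)\ge v\ge\mathrm{OPT}-8\eta$. The step count follows from $\kappa=O(\log(2/(\alpha\varepsilon)))$. ∎

### A.4 Proof of Theorem 4.5

Condition on the success of every call to CCS, which has probability at least $1-\delta$. The upper clipping of $\hat V$ is then inactive.

Let $Q_s(x)=\mathbb E[r+\hat V(s')\mid s,x]$ under the true dynamics. Write $M$ and $\hat M$ for the true and fitted conditional laws of $(r,s')$. For $\mu\in\{\beta_s,\hat\beta_s\}$,

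$$\mathbb E_\mu|\hat Q_s-Q_s|\le\mathrm{TV}(\mu\hat M,\mu M)\le\mathrm{TV}(\hat P_s,P_s)+\mathrm{TV}(\hat\beta_s,\beta_s)\le2\xi(s). \tag{A.6}$$

**Pessimism.** By Theorem 4.3 and (A.6),

$$Q_s(q_s)\ge\sum_x\min\{q_s(x),\bar C\hat\beta_s(x)\}\,Q_s(x)\ge v_s-2\bar C\xi(s).$$

Also $Q_s(q_s)\ge0$, so $Q_s(q_s)\ge\hat V(s)$. Backward induction gives $V^{\hat\pi}\ge\hat V$.

**Comparison.** Put $\Lambda=2\bar C+100CH/\varepsilon$. Fix a state visited by $\pi$, and write $\xi=\xi(s)$ and $\ell=\log(2|X|/\xi)\ge\max\{1,n\log2\}$. We claim that

$$\hat V(s)\ge Q_s(p_s)-\alpha\mathrm{KL}(p_s\|\beta_s)-\mathrm{err}(s)-\varepsilon/H. \tag{A.7}$$

This is trivial if $\mathrm{err}(s)=1$, so assume $\Lambda\xi\ell<1$.

For $u\ge u'>0$ we have $u\log(u/u')\le(u-u')(1+\log(u/u'))$. Using $p_s\le C\beta_s$ and (4),

$$\mathrm{KL}(p_s\|\hat\beta_s)-\mathrm{KL}(p_s\|\beta_s)\le C\sum_{\beta_s>\hat\beta_s}\beta_s\log\frac{\beta_s}{\hat\beta_s}\le2C\xi\ell\le\log2 .$$

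Moreover, $\sum_x(p_s-2C\hat\beta_s)_+\le C\xi\le\varepsilon/(64nH)$. Hence $p_s$ is $(2C,\varepsilon/(64nH))$-covered by $\hat\beta_s$. Theorem 4.3 and (A.6) give

$$v_s\ge Q_s(p_s)-2C\xi-\alpha\mathrm{KL}(p_s\|\beta_s)-2C\xi\ell-\varepsilon/H .$$

Since $2\bar C\xi+2C\xi+2C\xi\ell\le\Lambda\xi\ell$, this proves (A.7).

Sum (A.7) along a trajectory of $\pi$ and use $V^{\hat\pi}\ge\hat V$ to obtain the bound. The step count is that of $|S|$ calls to CCS. ∎

### A.5 Proof of Equation 5

Given $N_s$, the transitions logged at $s$ are independent with law $P_s$. A candidate $P'$ has affinity $a=\int\sqrt{dP'\,dP_s}\le(1-\mathrm{TV}(P',P_s)^2)^{1/2}$.

Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $P'$ is at least that of $P_s$ with probability at most $a^{N_s}\le\exp(-N_s\mathrm{TV}(P',P_s)^2/2)$.

By a union bound, with probability $1-\delta$, maximum likelihood has error at most $\xi(s)/2$ at every state with $\xi(s)<1$. Now mix in, with weight $\xi(s)/2$, a law with uniform $x$ and a fixed $(r,s')$. This gives (4), and the required evaluations remain available. If $\xi(s)=1$, the total variation bound is trivial. ∎

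### A.6 Proof of Theorem 5.1

We use Dinur's quasi-linear PCP theorem together with her degree reduction [25]. There are constants $d$ and $\eta_0>0$, a finite alphabet $\Sigma$, and a polynomial-time map from 3SAT instances of size $N$ to constraint graphs over $\Sigma$ with these properties:

- The graph has $m\le N\,\mathrm{polylog}\,N$ vertices and degree at most $d$.
- If the formula is satisfiable, some labeling satisfies every edge.
- Otherwise, under every labeling at least $\eta_0m$ vertices touch a violated edge.

Take $n=\lceil4\sqrt{m/\eta_0}\rceil+1$ agents. Each observes an independent uniform vertex and plays a label. Two agents *conflict* if they label the same vertex differently, or if their labeled vertices violate an edge. The critic is $1$ when there is no conflict and $0$ otherwise. It has a circuit of polynomial size. Under uniform behavior, every policy is $C$-covered with $C=|\Sigma|^n$, so $\log C=O(\sqrt m)$.

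**Satisfiable case.** If all agents follow one satisfying labeling, the value is $1$.

**Unsatisfiable case.** It suffices to consider deterministic policies $\sigma_1,\dots,\sigma_n$. Let $Y_{ij}$ indicate a conflict between agents $i<j$, and let $Y=\sum_{i<j}Y_{ij}$.

Suppose that $v$ touches an edge $\{u,v\}$ violated by $\sigma_i$. If $\sigma_j(v)\ne\sigma_i(v)$, the observations $(v,v)$ produce a conflict. Otherwise the observations $(u,v)$ do. Different vertices $v$ give different ordered pairs, so $\mathbb EY_{ij}\ge\eta_0/m$ and $\mathbb EY\ge8$.

Indicators of disjoint pairs are independent. Given the observations of $i$ and $j$, a third agent conflicts with a specified one of them with probability at most $(d+1)/m$. For large $m$, therefore,

$$\mathrm{Var}\,Y\le\big(1+2n(d+1)/m\big)\,\mathbb EY\le2\,\mathbb EY .$$

Chebyshev's inequality gives $\Pr[Y=0]\le1/4$. Every decentralized policy thus has value at most $1/4$.

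**Conclusion.** In the satisfiable case, an algorithm as in part 1 returns a policy of value at least $3/4$. An algorithm as in part 2, run with $\alpha=1/(4\log C)$, returns one of value at least $1/2$. Simulating the returned policy distinguishes the two cases with bounded error. The total time is $\exp(O(m^{1-c/2}))=2^{o(N)}$, which contradicts the randomized ETH. ∎
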